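# Tracking a Random Walk in Adversarial Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two zero-sum games in which a detector tracks a random walk through sensors that are both noisy and under attack. The detector may reconfigure the sensors after every report. The attacker knows the state and the entire past, but not the future.

In the first game, a simple symmetric walk is probed by one yes/no question per step. The question is answered by $n$ noisy sensors, $m$ of which may be compromised, and a symmetric rule condenses the answers into one bit. We prove that the minimax long-run probability of error is exactly twice the value of the static detection game.

In the second game, the walk is measured once per step in additive noise, and each measurement is independently handed to the attacker with probability $\varepsilon$. For Gaussian, logistic and Laplace noise, and steps with finite moments of all orders, we determine the minimax mean-square error over all adaptive one-bit sensors. The formula is asymptotically exact as the step size tends to zero, uniformly for $\varepsilon\le\varepsilon_0<1/2$. For Laplace noise it also holds for unquantized sensors.

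Delta modulation attains the optimum in both games, exactly in the first and asymptotically in the second.

**Index Terms.** Adversarial estimation, Byzantine sensors, zero-sum games, delta modulation, robust filtering.

## I. Introduction

Many monitored quantities, such as clock offsets, positions and calibration errors, drift over time. Old measurements of them lose their worth, so noise cannot be averaged out indefinitely. An estimator must keep reacting to new reports, and an attacker who controls some of those reports can exploit this.

Vamvoudakis, Hespanha, Sinopoli and Mo [17] formulated estimation under simultaneous noise and attack as a game of partial information. Their unknown is one fixed bit, and they identified dynamic states as the key open question. Dynamics change the game considerably. The detector can choose each measurement in the light of earlier ones and process the whole record nonlinearly. The attacker can watch the estimation error and push it in the direction it has already taken. Both policy sets are infinite dimensional, and there is no matrix game to solve.

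This paper answers the question for a random walk under two sensor models. In both, the solution is *delta modulation*: ask whether the state lies above the current estimate, and move the estimate by one standard step of the walk in the direction reported. This update keeps no suspicion scores and does not depend on the attack rate. The main work lies in showing that no more elaborate detector does better.

The result of Section III (Theorem 1) is exact. It concerns the simple symmetric walk, observed through the sensors of [17] and a symmetric one-bit gateway. If $v^*$ is the value of the static game, the minimax long-run probability of error is $2v^*$. No condition is imposed on the number of sensors, the number compromised, or the error and attack probabilities.

The result of Section IV (Theorem 2) concerns a walk with small steps, measured in log-concave noise, when each measurement is compromised independently. For Gaussian, logistic and Laplace noise and one-bit sensors, the upper and lower bounds match. The minimax moments of the error are then asymptotically those of a normal variable $\mathcal N(b,P)$ *conditioned to be positive*. Here $b$ is the static worst-case bias and $P$ is the error variance without attack.

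The two lower bounds have different proofs. The first balances the entropy created by the walk against the information carried by the reports. In the second, the attacker completes whatever experiment the detector selects into one fixed Gaussian experiment, which is then solved by time reversal.

### Related Work

Without attacks, delta modulation of a Wiener process was analyzed in [13], and filters driven by the sign of the innovation in [16]. Asymptotically optimal adaptive quantization was studied in [12] for a constant parameter and in [4] for a slowly diffusing one. The mean-square formula below reduces at $\varepsilon=0$ to that of [4]. For fixed $\varepsilon>0$ it reduces to the square of Huber's minimax bias for the median [9]. Theorem 2 covers the whole range between these two cases, where the answer is not the sum of variance and squared bias.

Posing adaptive questions is a form of coding with feedback [8]. Walrand and Varaiya [18] described the structure of optimal causal codes for Markov sources. Our first lower bound follows the source–channel matching principle of [5]. Mistake bounds for noisy search with a moving target appear in [3]. I do not know of an earlier exact solution for the random walk, even with noise alone.

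Mishra et al. [14] obtained optimal guarantees for linear systems in which a fixed set of identifiable sensors is attacked. Chen et al. [2] treated corruptions at random times, as in Section IV, with guarantees that do not determine the minimax constant. Ji, Kong and Sun [10] proved that a least favorable bounded perturbation of a continuous-time observation exists, without identifying it. The time reversal used here is the argument behind Burke's theorem [1] and its Brownian analogues [15].

## II. Problem formulation

The state is

$$X_0=0,\qquad X_t=X_{t-1}+\sigma\xi_t, \tag{1}$$

where the $\xi_t$ are i.i.d. with mean zero and variance one. At each time $t\ge1$ the *detector* selects a sensor setting, receives a report $Z_t$, and announces an estimate $\hat X_t$. It observes only the reports, and $\hat X_0=0$.

When she acts at time $t$, the *attacker* knows $X_0,\dots,X_t$, the current setting, and all earlier settings, reports and estimates. Future steps, fresh sensor noise and fresh attack opportunities are independent of her information. Both players may randomize.

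### A. Sensors that answer questions

In the first game, $\sigma=1$ and $\xi_t=\pm1$. A setting has two parts. The first is an arbitrary yes/no question about $(X_1,\dots,X_t)$, whose true answer we denote by $A_t\in\{\pm1\}$. Each of $n$ sensors answers it, erring independently with probability $p_{\rm err}$. With probability $p_{\rm attack}$, the attacker dictates $m\le n$ of the answers without seeing the others.

The second part of the setting is a *gateway rule* $\mu:\{0,\dots,n\}\to[0,1]$. When $k$ sensors say yes, the gateway reports $Z_t=+1$ with probability $\mu(k)$, and $Z_t=-1$ otherwise. Gateway rules are required to be symmetric:

$$\mu(n-k)=1-\mu(k). \tag{2}$$

For $n=1$ the gateway imposes no restriction, since it can forward the reading itself. The criterion is $\limsup_{T\to\infty}J_T$, where

$$J_T:=\frac1T\sum_{t=0}^{T-1}\mathrm P(\hat X_t\ne X_t). \tag{3}$$

Now consider a single round with an equiprobable true answer, unrestricted $\mu$, and payoff $\mathrm P(Z\ne A)$. This is the static game of [17]. We denote its value by $v^*\le1/2$. The following lemma, proved in the appendix, contains all we need about it.

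*Lemma 1:* There are a symmetric rule $\mu^*$ and a randomized one-round attack $\delta^*$ with these properties.

1. Under $\mu^*$, a false report has probability at most $v^*$, for either true answer and every attack.
2. Under $\delta^*$ and any symmetric rule, a false report has the same probability for both true answers, and this probability lies in $[v^*,1-v^*]$. □

### B. Sensors that measure amplitude

In the second game, a setting is a Borel map $q_t:\mathbb R\to\mathbb R$ from a given class $\mathcal Q$, and $Z_t=q_t(Y_t)$, where

$$Y_t=\begin{cases}X_t+N_t&\text{w.p. }1-\varepsilon,\\ \text{a value chosen by the attacker}&\text{w.p. }\varepsilon.\end{cases} \tag{4}$$

The noises $N_t$ are i.i.d. with density $f$ and distribution function $F$. This model arises, with $\varepsilon=p_{\rm attack}\,m/n$, when one of $n$ anonymous sensors is polled at random at each time.

*One-bit sensors* correspond to the class of all maps into $\{\pm1\}$, and *unquantized sensors* to the class of all maps. For a fixed $r\ge1$, the criterion is

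$$J:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E|X_t-\hat X_t|^r. \tag{5}$$

## III. Closed-form solution for exact saddle-point

The solution of the first game uses two policies.

1. The detector's *delta-modulation rule* asks whether $X_t>\hat X_{t-1}$, uses the gateway rule $\mu^*$, and sets
$$\hat X_t=\hat X_{t-1}+\sigma Z_t. \tag{6}$$
2. The attacker's *memoryless rule* applies $\delta^*$ to the current true answer, independently in every round.

Let $h_2$ denote the binary entropy function, in bits.

**Theorem 1:** Consider the game of Section II-A, with any $n$, $m$, $p_{\rm err}$ and $p_{\rm attack}$. For every horizon $T$, delta modulation guarantees

$$J_T\le2v^* \tag{7}$$

against every attack. Against the memoryless rule, every detector has

$$h_2(J_T/2)\ge h_2(v^*)-\frac{\log_2(T+1)}T. \tag{8}$$

Hence the two policies form a saddle point for the long-run criterion, with value $2v^*$. □

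*1) Discussion:* The dynamic game reduces completely to the static one, so any solution of or bound for the latter carries over. For example, if $n=m=1$ and $p_{\rm err}\le1/2$, the value is

$$\min\{1,\;2p_{\rm err}+2p_{\rm attack}(1-p_{\rm err})\}.$$

Identity (9) below gives more than (7). However the false reports are timed, provided they do not anticipate the walk, each costs delta modulation at most two estimation errors on average. Saving up lies for a burst therefore gains the attacker nothing.

On the other side, (8) allows questions about the whole trajectory. It thus covers every causal error-correcting code with feedback, and shows that none improves on (6) in the long run.

*2) Proof of Theorem 1:* Under delta modulation, the error $D_t:=X_t-\hat X_t$ is even, so $D_{t-1}+\xi_t$ is odd. Since $\xi_t$ is a fair sign independent of $D_{t-1}$,

$$\mathrm E|D_{t-1}+\xi_t|-\mathrm E|D_{t-1}|=\mathrm P(D_{t-1}=0).$$

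A true report reduces the absolute error by one and a false report increases it by one, so

$$|D_t|-|D_{t-1}+\xi_t|=-1+2\cdot\mathbf 1\{Z_t\ne A_t\}.$$

Summing both relations over $t=1,\dots,T$ gives

$$TJ_T=2\sum_{t=1}^T\mathrm P(Z_t\ne A_t)-\mathrm E|D_T|. \tag{9}$$

By Lemma 1, applied conditionally on the attacker's information, each term of the sum is at most $v^*$. This proves (7).

For (8) the attack is fixed, so it suffices to treat deterministic detectors. We may assume that $\hat X_t$ is an integer with the parity of $t$, since any other estimate is certainly wrong. Write $Z^t:=(Z_1,\dots,Z_t)$, $P_t:=\mathrm P(\hat X_t\ne X_t)$, and $H_t:=H(X_t\mid Z^t)$.

We first bound the entropy created by a step. Because $\xi_t$ is independent of $(X_{t-1},Z^{t-1})$,

$$H(X_t\mid Z^{t-1})-H_{t-1}=I(\xi_t;X_t\mid Z^{t-1})=1-H(\xi_t\mid X_t,Z^{t-1}).$$

Consider guessing $\xi_t$ by the sign of $X_t-\hat X_{t-1}$. The guess is correct when $\hat X_{t-1}=X_{t-1}$. Otherwise these two numbers differ by at least two, so the guess does not depend on $\xi_t$ and is wrong with probability $1/2$. Its error probability is therefore $P_{t-1}/2$, and Fano's inequality yields

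$$H(X_t\mid Z^{t-1})-H_{t-1}\ge1-h_2(P_{t-1}/2). \tag{10}$$

We next bound the entropy removed by a report. By the second part of Lemma 1,

$$H(X_t\mid Z^{t-1})-H_t\le I(X_1,\dots,X_t;Z_t\mid Z^{t-1})\le1-h_2(v^*). \tag{11}$$

Subtract (11) from (10), sum over $t$, and use the concavity of $h_2$. This gives

$$H_T\ge T\big(h_2(v^*)-h_2(J_T/2)\big).$$

Since $X_T$ takes $T+1$ values, (8) follows. As $h_2$ is continuous and strictly increasing on $[0,1/2]$, we get $\liminf_T J_T\ge2v^*$. ■

## IV. Approximate saddle-point

We turn to the game of Section II-B, where a comparison becomes less reliable as the estimate approaches the state. Delta modulation now means (6) with $q_t(y)=\operatorname{sgn}(y-\hat X_{t-1})$, where $\operatorname{sgn}0:=1$.

### A. General case

The law of $\xi_t$ is fixed and has finite moments of all orders. The density $f$ is even, positive and log-concave, with

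$$I_f:=\int\frac{f'^2}{f}<\infty,\qquad \int\frac{\big(f(y-u)-f(y)+uf'(y)\big)^2}{f(y)}\,dy=o(u^2)\quad(u\to0). \tag{12}$$

Put $f_0:=f(0)$ and $S:=-f'/f$. We say that $\mathcal Q$ has *information at most* $I$ if

$$\mathrm E\Big[\mathrm E[S(N)\mid q(x+N)]^2\Big]\le I\qquad\forall q\in\mathcal Q,\ x\in\mathbb R. \tag{13}$$

The left side is the Fisher information of an honest report. Define

$$b:=F^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),\qquad \Gamma(b,P):=\frac{\int_0^\infty x^re^{-(x-b)^2/2P}\,dx}{\int_0^\infty e^{-(x-b)^2/2P}\,dx}. \tag{14}$$

Let $\overline V$ be the supremum of $J$ over all attacks when the detector uses delta modulation. Let $\underline V(\mathcal Q)$ be the supremum over attacks of the infimum of $J$ over detectors with settings in $\mathcal Q$. When $\mathcal Q$ contains the threshold maps, both the upper and the lower value of the game lie between $\underline V(\mathcal Q)$ and $\overline V$.

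**Theorem 2:** Under the assumptions above, fix $r\ge1$ and $\varepsilon_0<1/2$, and let $\mathcal Q$ have information at most $I>0$. As $\sigma\to0$, uniformly in $\varepsilon\in[0,\varepsilon_0]$,

$$\overline V\le(1+o(1))\,\Gamma\Big(b,\frac\sigma{2f_0}\Big), \tag{15}$$

$$\underline V(\mathcal Q)\ge(1-o(1))\,\Gamma\Big(b,\frac\sigma{\sqrt I}\Big). \tag{16}$$

□

### B. Gaussian, logistic and Laplace cases

The two bounds agree when $I=4f_0^2$.

**Corollary 1:** In the setting and limit of Theorem 2, the following hold.

1. Suppose that $f^2\le4f_0^2F(1-F)$, as is true for Gaussian, logistic and Laplace noise. With one-bit sensors, the upper and lower values are both $(1+o(1))\Gamma(b,\sigma/2f_0)$, and delta modulation attains this bound.
2. For Laplace noise, the same holds with unquantized sensors.
3. For Gaussian noise, $\overline V$ is at most $(\pi/2)^{r/4}+o(1)$ times the minimax risk with unquantized sensors. □

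*Remark 1:* For mean-square error, let $P=\sigma/2f_0$ and $\beta=b/\sqrt P$, and let $\phi,\Phi$ be the standard normal density and distribution function. Then

$$\Gamma(b,P)=P+b^2+b\sqrt P\,\frac{\phi(\beta)}{\Phi(\beta)}.$$

The first two terms are the familiar variance and squared bias. The third is the additional damage from an attacker who follows the error, and it dominates $b^2$ when $\beta$ is small. The attack has vanishing relative effect exactly when $\varepsilon=o(\sqrt\sigma)$. The detector needs no knowledge of $\varepsilon$, $f$ or $r$. □

*Proof of Corollary 1.* Suppose a one-bit report equals $+1$ when $N\in A$, and let $a:=\mathrm P(N\in A)\in(0,1)$. The left side of (13) is then $(\int_ASf)^2/a(1-a)$. Since $S$ is nondecreasing, half-lines maximize $|\int_ASf|$ for a given $a$, and the maximum is $f(F^{-1}(a))$. The stated inequality therefore gives $I=4f_0^2$.

That inequality is scale invariant, so it suffices to check standard densities.

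- For logistic noise, $f=F(1-F)\le f_0=1/4$.
- For Laplace noise, $f=\min(F,1-F)$ and $f_0=1/2$.
- For Gaussian noise, enclosing a square in a disc gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$, which is the required inequality.

Condition (12) holds in all three cases by dominated convergence.

Every class has information at most $I_f$, and $I_f=4f_0^2$ for Laplace noise. This proves the second statement.

For Gaussian noise, $\sqrt{I_f}/2f_0=\sqrt{\pi/2}$. The densities in (14) have monotone likelihood ratio in $b$, so $\Gamma$ increases with $b$. Hence for $c\ge1$,
$$\Gamma(b,cP)=c^{r/2}\Gamma(b/\sqrt c,P)\le c^{r/2}\Gamma(b,P),$$
which gives the third statement. ■

### C. Proof of the upper bound

For both (15) and (16), uniformity follows once the bound is proved along every sequence of pairs $(\sigma,\varepsilon)$ such that

$$\sigma\to0,\qquad b/\sqrt P\to\beta\in[0,\infty],$$

where $P$ is the second argument of $\Gamma$. Along such a sequence, $\Gamma(b,P)\sim b^r$ if $\beta=\infty$, and $\Gamma(b,P)\sim P^{r/2}\Gamma(\beta,1)$ otherwise. Positive constants $c,C$ below do not depend on $\sigma$, $\varepsilon$ or the policies.

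*Proof of (15).* Let $P=\sigma/2f_0$ and $e_t:=X_t-\hat X_{t-1}$. This differs from $X_t-\hat X_t$ by $\sigma=o(\sqrt P)$, so it suffices to bound the moments of $e_t$.

Write $\mathrm E_t$ for expectation given everything that precedes the $t$th measurement, including $X_t$. Under every attack,

$$e_{t+1}=e_t+\sigma(\xi_{t+1}-Z_t),\qquad \mathrm E_t(\xi_{t+1}-Z_t)^2=2,\qquad \operatorname{sgn}(e_t)\,\mathrm E_tZ_t\ge g(|e_t|), \tag{17}$$

where

$$g(x):=(1-\varepsilon)(2F(x)-1)-\varepsilon=2(1-\varepsilon)\big(F(x)-F(b)\big).$$

Since $b$ stays bounded, $g(b+y)\ge c\min(y,1)$ for $y\ge0$.

*Moment bounds.* Let $y_t:=(|e_t|-b)_+$ and fix an integer $k\ge3$. Taylor's formula and (17) give, for small $\sigma$,

$$\begin{aligned}\mathrm E_ty_{t+1}^k-y_t^k&\le-c\sigma\min(y_t,1)y_t^{k-1}+C\sigma^2\big(y_t^{k-2}+\sigma^{k-2}\big)\\&\le-\tfrac c2\sigma\min(y_t,1)y_t^{k-1}+C\sigma^{1+k/2}.\end{aligned}$$

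The second line follows by distinguishing whether $y_t$ exceeds a large multiple of $\sqrt\sigma$. Summing over $t$ bounds the long-run average of $\mathrm E[\min(y_t,1)y_t^{k-1}]$ by $C\sigma^{k/2}$. Using this for both $k$ and $k+1$ gives

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm Ey_t^k\le C_k\sigma^{k/2}. \tag{18}$$

If $\beta=\infty$, Minkowski's inequality now gives $J^{1/r}\le b+C\sqrt\sigma=(1+o(1))b$, as required.

*The case $\beta<\infty$.* Put $x_t:=e_t/\sqrt P$ and $\kappa:=\sigma/\sqrt P=2f_0\sqrt P$. By (18), each long-run moment of $x_t$ is bounded uniformly over attacks. Since $b\to0$, we also have $\varepsilon\to0$. Consequently $g(\sqrt Px)/\kappa\to x-\beta$ locally uniformly on $[0,\infty)$, with absolute value at most $x+C$.

Let $\gamma:=\Gamma(\beta,1)$. Define an even function $\Psi$ by $\Psi(0)=0$ and

$$\Psi'(x):=e^{(x-\beta)^2/2}\int_x^\infty(s^r-\gamma)e^{-(s-\beta)^2/2}\,ds,\qquad x\ge0.$$

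The integral vanishes at $x=0$, increases, and then decreases to zero. Thus $\Psi'\ge0$ on $[0,\infty)$ and $\Psi\in C^2(\mathbb R)$, with

$$\Psi''(x)-(|x|-\beta)\Psi'(|x|)=\gamma-|x|^r.$$

The first three derivatives of $\Psi$, the third taken away from zero, are polynomially bounded. Taylor's formula and (17) therefore yield

$$\mathrm E_t\Psi(x_{t+1})-\Psi(x_t)\le\kappa^2\big(\gamma-|x_t|^r+\omega_\sigma(x_t)\big).$$

Here $\omega_\sigma$ does not depend on the attack, tends to zero locally uniformly, and is bounded by a fixed polynomial. By the moment bounds, its long-run average tends to zero. Summing over $t$ and using $\Psi\ge0$ bounds the long-run average of $\mathrm E|x_t|^r$ by $\gamma+o(1)$. ■

### D. Proof of the lower bound

We need one fact about a continuous-time experiment, proved in the appendix. For $0\le\beta<\infty$, let

$$\eta(x):=x-\beta\operatorname{sgn}x,$$

and let $p$ be the probability density proportional to $e^{-(|x|-\beta)^2/2}$.

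*Lemma 2:* Let $B,W$ be independent standard Brownian motions, and let

$$d\nu=\eta(x)\,du+dW,\qquad dx=dB-d\nu,\qquad x(0)=\nu(0)=0. \tag{19}$$

As $u\to\infty$, the total variation distance between the law of $(\nu_{[0,u]},x(u))$ and the product law $\mathrm{Law}(\nu_{[0,u]})\otimes p$ tends to zero. □

*Proof of (16) when $\beta=\infty$.* Let $P=\sigma/\sqrt I$ and fix $\theta\in(0,1)$. We adapt Huber's two-point construction [9].

The attacker simulates a second walk $X'$ with the law (1). Its steps are independent of those of $X$ until the first time $\tau$ at which $|X-X'|\ge2\theta b$, and equal to those of $X$ afterwards.

We have $\sigma/b\to0$. By Donsker's theorem, $\tau$ is of order $b^2/\sigma^2$ in probability, and the largest step over such a period is $o(b)$ in probability. Hence $\mathcal E:=\{|X_\tau-X'_\tau|\le2b\}$ has probability tending to one.

While $|X_t-X'_t|\le2b$, the function

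$$(1-\varepsilon)\max\{f(\cdot-X_t),f(\cdot-X'_t)\}$$

has integral $2(1-\varepsilon)F(|X_t-X'_t|/2)\le1$. Complete it to a density by adding a multiple of $f(\cdot-X_t)+f(\cdot-X'_t)$. This density dominates $(1-\varepsilon)f(\cdot-X_t)$, so the attacker can make it the law of $Y_t$.

On $\mathcal E\cap\{\tau\le t\}$, the joint law of the two walks and the reports is then invariant under exchanging $X$ and $X'$. By convexity, every detector has

$$\mathrm E|X_t-\hat X_t|^r\ge(\theta b)^r\,\mathrm P(\mathcal E,\ \tau\le t).$$

Let $t\to\infty$, then $\sigma\to0$, and finally $\theta\to1$. ■

*Proof of (16) when $\beta<\infty$.* Let $P=\sigma/\sqrt I$ and $\kappa:=\sigma/\sqrt P=\sqrt{IP}$. Fix $L,M>0$ and divide time into blocks of $\lfloor L/\kappa^2\rfloor$ steps.

The attacker maintains a reference point $R_t$, which she resets to $X_t$ at the first step of each block. Put $x_t:=(X_t-R_t)/\sqrt P$.

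*1) The substituted values.* Given the opportunity, she sets $Y_t=R_t-\operatorname{sgn}(x_t)G_t$, where $G_t$ is drawn afresh with density $-f'/f_0$ on $(0,\infty)$. The conditional density of $Y_t-R_t$ is then

$$p_t(y)=(1-\varepsilon)f(y-\sqrt Px_t)+\varepsilon\,\frac{|f'(y)|+\operatorname{sgn}(x_t)f'(y)}{2f_0}.$$

Define the density $\tilde f$ and the function $\tilde S$ by

$$\tilde f:=(1-\varepsilon)f+\varepsilon\frac{|f'|}{2f_0},\qquad \tilde S:=-(1-\varepsilon)\frac{f'}{\tilde f}.$$

By (14), $\varepsilon/(2f_0(1-\varepsilon))=(F(b)-\frac12)/f_0=\sqrt P(\beta+o(1))$. Using (12) and $\tilde f\ge(1-\varepsilon)f$, we obtain

$$p_t/\tilde f=1+\sqrt P\,\eta(x_t)\tilde S+o(\sqrt P)\quad\text{in }L^2(\tilde f), \tag{20}$$

uniformly for bounded $x_t$.

*2) Completing the experiment.* With $q_t$ and $R_t$ held fixed and $\tilde N\sim\tilde f$, define

$$s_t(z):=I^{-1/2}\,\mathrm E\big[\tilde S(\tilde N)\mid q_t(R_t+\tilde N)=z\big].$$

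When $z$ has the law of $q_t(R_t+\tilde N)$, this function has mean zero. Call its variance $\lambda_t$.

We claim that $\lambda_t\le1$. Let $\pi$, $\tilde\pi$ and $\dot\pi$ be the images of $f\,dy$, $\tilde f\,dy$ and $-f'dy$ under $q_t(R_t+\cdot)$. Since $\tilde\pi\ge(1-\varepsilon)\pi$, assumption (13) gives

$$I\lambda_t=(1-\varepsilon)^2\int\Big(\frac{d\dot\pi}{d\tilde\pi}\Big)^2d\tilde\pi\le\int\Big(\frac{d\dot\pi}{d\pi}\Big)^2d\pi\le I.$$

The attacker generates the missing information herself. She draws $U_t\sim\mathcal N(\kappa\sqrt{1-\lambda_t}\,\eta(x_t),1)$, conditionally independently of $Z_t$. After seeing $Z_t$, she sets

$$\zeta_t:=s_t(Z_t)+\sqrt{1-\lambda_t}\,U_t,\qquad R_{t+1}:=R_t+\sigma\zeta_t.$$

This completes the definition of the attack. Within a block, $x_{t+1}=x_t+\kappa(\xi_{t+1}-\zeta_t)$.

*3) A reference measure.* Fix a block. Condition on the history before it, on its first state, and on the detector's randomization. The settings, estimates and reference points in the block are then functions of the *record*, meaning the sequence of pairs $(Z_t,U_t)$.

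Let $\mathrm Q$ be the law under which $Y_t-R_t\sim\tilde f$ and $U_t\sim\mathcal N(0,1)$ are drawn afresh at every step. Under $\mathrm Q$ the record is independent of the walk, and the $\zeta_t$ are martingale differences with conditional variance one.

We have $|\tilde S|\le|S|$ and $\tilde S^2\tilde f\le S^2f$, and conditional expectation preserves uniform integrability. Hence the $\zeta_t^2$ are uniformly integrable over all settings and all $\sigma$.

Take conditional expectations in (20) and multiply by the Gaussian likelihood ratio of $U_t$. The one-step likelihood ratio of the record, relative to $\mathrm Q$, becomes

$$1+\kappa\,\eta(x_t)\zeta_t+\rho_t. \tag{21}$$

The remainder $\rho_t$ has conditional mean zero and conditional variance $o(\kappa^2)$. This is uniform over settings and over bounded $x_t$.

*4) The limit.* Take any sequence of detectors, blocks and conditioning histories as $\sigma\to0$. Measure time within the block in units of $\kappa^{-2}$ steps.

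Under $\mathrm Q$, Donsker's theorem and the martingale functional central limit theorem [6] show that $\kappa\sum\xi_t$ and $\kappa\sum\zeta_t$ converge to independent Brownian motions $B$ and $\nu$. Apply Skorokhod's representation separately to the walk and to the record. On the product space the convergence is almost surely uniform, and $x_t$ converges to $x=B-\nu$.

Let $\Lambda^\sigma_u$ be the product of the factors (21) up to rescaled time $u$. Stop when $|x_t|$ exceeds a large constant. Then each of

$$\sum\rho_t,\qquad\sum\rho_t^2,\qquad\max\kappa|\zeta_t|,\qquad\kappa^2\sum\eta(x_t)^2(\zeta_t^2-1)$$

tends to zero in probability. Expanding the logarithm gives

$$\log\Lambda_u^\sigma=\kappa\sum\eta(x_t)\zeta_t-\frac{\kappa^2}2\sum\eta(x_t)^2+o_{\mathrm Q}(1).$$

To pass to the limit in these sums, replace $\eta$ by a continuous function that agrees with it away from zero, and freeze its argument on a fixed fine time grid. The modified sums converge. The martingale isometry controls the replacement errors, which can be made arbitrarily small because $B-\nu$ is continuous and spends no time at zero. Thus, in probability,

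$$\Lambda_u^\sigma\to\Lambda_u:=\exp\Big(\int_0^u\eta(x)\,d\nu-\frac12\int_0^u\eta(x)^2ds\Big).$$

Since $\eta$ grows linearly, $\Lambda_u$ has mean one [11, Cor. 3.5.16], as does $\Lambda^\sigma_u$. By Scheffé's lemma the convergence holds in $L^1$. By Girsanov's theorem, weighting by $\Lambda_u$ turns $(x,\nu)$ into the solution of (19).

*5) The risk.* Let $\ell(x):=\min(|x|^r,2M)$. At rescaled time $u$, the detector's conditional risk divided by $P^{r/2}$ is at least

$$\mathrm E_{\mathrm Q}\inf_a\mathrm E_{\mathrm Q}\big[\ell(x_t-a)\Lambda_u^\sigma\,\big|\,\text{record}\big].$$

The inner expectation integrates over the walk's factor of the product space. Since $\ell$ is bounded and Lipschitz, step 4 shows that this quantity converges to the Bayes risk $\mathcal R(u)$ for estimating $x(u)$ from $\nu_{[0,u]}$ in (19) with loss $\ell$.

The sequence of detectors, blocks and histories was arbitrary, so Fatou's lemma gives

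$$\liminf_{\sigma\to0}P^{-r/2}\,\underline V(\mathcal Q)\ge\frac1L\int_0^L\mathcal R(u)\,du.$$

By Lemma 2,

$$\liminf_{u\to\infty}\mathcal R(u)\ge\inf_a\int\ell(x-a)p(x)\,dx\ge\int\min(|x|^r,M)\,p(x)\,dx.$$

The last inequality holds because $p$ is even and $\ell(x-a)+\ell(x+a)\ge2\min(|x|^r,M)$. Letting $L\to\infty$ and then $M\to\infty$ yields the bound $\Gamma(\beta,1)$. This completes the proof of Theorem 2. ■

## V. Conclusions and future work

For a simple random walk observed through a symmetric one-bit gateway, the tracking game has exactly twice the value of the static game of [17]. For a slow walk with independently compromised one-bit measurements in Gaussian, logistic or Laplace noise, the minimax moments of the error are asymptotically those of a truncated normal law. Delta modulation attains both.

Several cases are not settled here. Theorem 1 does not cover a detector that receives all $n>1$ answers. For unquantized Gaussian measurements, Theorem 2 determines the mean-square value only within a factor $\sqrt{\pi/2}$. Vector states and general dynamics also remain open.

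## Appendix

*Proof of Lemma 1.* A randomized attack is a pair of distributions on $\{0,\dots,m\}$, one for each true answer. The static payoff is affine in the attack and in $\mu$, so the optimal policies of each player form a nonempty convex set.

Exchanging yes and no throughout preserves the payoff, and hence these sets. Averaging an optimal policy with its mirror image gives symmetric optimal policies $\mu^*$ and $\delta^*$.

Against $\mu^*$, the attacker optimizes separately for the two true answers. The two maxima are equal by symmetry and their average is $v^*$, which proves the first statement.

Under $\delta^*$ and a symmetric $\mu$, the two error probabilities share a common value $a$, and optimality of $\delta^*$ gives $a\ge v^*$. The rule $1-\mu$ has error probability $1-a$, so $1-a\ge v^*$ as well. ■

*Proof of Lemma 2.* Equation (19) reads $dx=-\eta(x)\,du+d(B-W)$. It has a unique strong solution from every initial point, by Zvonkin's theorem for bounded measurable drifts [19] and localization. This scalar diffusion is reversible with respect to its normalized speed measure [7], which is $p$.

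Write $\mathrm{Law}_y$ for laws when $x(0)=y$, write $\|\cdot\|$ for total variation distance, and set

$$\vartheta_u(y):=\big\|\mathrm{Law}_y(\nu_{[0,u]},x(u))-\mathrm{Law}_y(\nu_{[0,u]})\otimes p\big\|.$$

We must show that $\vartheta_u(0)\to0$.

*Time reversal.* First let $x(0)\sim p$. The process $K:=B+W$ is independent of $x(0)$ and $B-W$, and therefore of $x$. With $\mathcal I(s):=\int_0^s\eta(x)$, we have

$$2B(s)=K(s)+\mathcal I(s)+x(s)-x(0),\qquad 2\nu(s)=K(s)+\mathcal I(s)-x(s)+x(0).$$

On $[0,u]$, define

$$\check x(s):=x(u-s),\qquad\check K(s):=K(u)-K(u-s),\qquad\check\nu(s):=\nu(u)-\nu(u-s).$$

The pair $(\check x,\check K)$ has the law of $(x,K)$. Moreover, $\check\nu$ is obtained from $(\check x,\check K)$ by the formula that gives $B$ from $(x,K)$. Hence $(\check x,\check\nu)$ has the law of $(x,B)$, and

$$\begin{aligned}\int\vartheta_u\,p&=\big\|\mathrm{Law}(x(0),\nu_{[0,u]},x(u))-\mathrm{Law}(x(0),\nu_{[0,u]})\otimes p\big\|\\&=\big\|\mathrm{Law}(x(u),B_{[0,u]},x(0))-\mathrm{Law}(x(u),B_{[0,u]})\otimes p\big\|\\&\le\iint\big\|\mathrm{Law}_y(x(u),B_{[0,u]})-\mathrm{Law}_{y'}(x(u),B_{[0,u]})\big\|\,p(y)p(y')\,dy\,dy'.\end{aligned} \tag{22}$$

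*Coupling.* Run solutions from $y$ and $y'$ with the same $B$. Use independent copies of $W$ until they meet, and the same increments afterwards.

Before they meet, their distance $D$ has drift at most $2\beta-D$ and diffusion coefficient $\sqrt2$. It is therefore dominated by an Ornstein–Uhlenbeck process, and reaches zero almost surely. The integrand in (22) thus tends to zero, and $\int\vartheta_u\,p\to0$.

*Starting from zero.* By the Markov property, $\vartheta_{u+1}(0)\le\mathrm E_0\,\vartheta_u(x(1))$. By Girsanov's theorem, $x(1)$ has a density. Since $p>0$, $\vartheta_u\le1$ and $\vartheta_u\to0$ in $p$-measure, the right side tends to zero. ■
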